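\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\ep}{\varepsilon}
\newcommand{\Pn}{P_*^{(n)}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{Optimal Generalization Rates of GAN\\ with a Random Feature Discriminator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and E studied a model of the generative adversarial network (GAN) in which a density is trained against a ReLU random feature discriminator. They obtained the early-stopping rates $n^{-1/6}$ for two-time-scale training and $n^{-1/8}$ for one-time-scale training.
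We determine the optimal rates for this model.
Under the same hypotheses, both training rules reach $n^{-1/4}$ in $L^2$ and in $W_1$, the second after time averaging. The same rate holds in $W_2$ for targets bounded below.
For uniformly distributed features in dimension $d>2q$, the minimax rate in $W_q$, uniformly over initializations, is $n^{-(d+3+2q)/(q(4d+6))}$.
Early stopping followed by a suitable projection attains it, even for targets that vanish, and a projected training rule attains it for all $q$ at once when the target is bounded.
Our lower bound also shows that for $d\geq 16$, the $W_2$ rate $n^{-1/6}$ cannot hold in the generality in which it was stated.
\end{abstract}
\textbf{Keywords:} adversarial density estimation, early stopping, minimax rate, Wasserstein metric, random features.

\section{Introduction}

A generative model sees an unknown distribution $P_*$ only through the empirical distribution $\Pn$ of $n$ samples.
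A sufficiently flexible GAN that is trained forever returns $\Pn$, whose Wasserstein error in high dimension $d$ is of order $n^{-1/d}$.
Any better estimate must therefore appear at an intermediate time.

Yang and E \cite{YE} made this precise for \emph{adversarial density estimation}, a model in which the generator is replaced by a density $p_t$ and the discriminator ranges over a random feature space $\HS$.
Their main results (Theorems 2 and 6 of the arXiv version) assume only that $\|p_*-p_0\|_{\HS}<\infty$. They state that early stopping gives a $W_2$ error of order $n^{-1/6}$ with two time scales and $n^{-1/8}$ with one.
Three obstacles separate these statements from an optimal theory.

\begin{enumerate}
\item Accumulation of sampling error:

The generalization gap is bounded in \cite{YE} by $t/\sqrt n$ and $t^{3/2}/\sqrt n$ respectively.
Both bounds lose a factor $\sqrt t$. In addition, the one-time-scale dynamics oscillates, which makes its training error decay slowly.

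\item Scales of the error:

The error is measured in $L^2$ and then converted.
Errors at fine scales are cheap to transport, so a sharp Wasserstein rate requires control of every scale.

\item Vanishing densities:

The conversion uses the inequality $W_2(p,p')\leq\sqrt d\,\|p-p'\|_{L^2}$ \cite[Lemma 10]{YE}.
It is true for $W_1$ but false for $W_2$.
Moving mass $\epsilon$ between two separated cubes costs $O(\epsilon)$ in $L^2$ and order $\sqrt\epsilon$ in $W_2$; see \cite[Theorem 9]{NWB}.
For general targets, the arguments of \cite{YE} thus give the stated rates in $L^2$ and $W_1$, and their square roots in $W_2$.
\end{enumerate}

We address all three, and Table \ref{table} lists the outcome.
Wherever the rates of \cite{YE} are supported by their proofs, we raise the exponent to $1/4$, which is the best exponent valid in all dimensions.
For $W_2$ and general targets, the exact exponent is $(d+7)/(8d+12)$ when $d\geq5$.
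It exceeds $1/6$ for $d\leq14$. For $d\geq16$ it is smaller than $1/6$, so there the statement of \cite{YE} has to be corrected rather than strengthened.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|cc|c|c}
 & \multicolumn{2}{c|}{Arguments of \cite{YE}} & This paper, & This paper, uniform\\
Test loss & two scales & one scale & any features & features (minimax)\\ \hline
$L^2$ & $1/6$ & $1/8$ & $1/4$ & $\frac{d+3}{4d+6}$\\
$W_1$ & $1/6$ & $1/8$ & $1/4$ & $\frac{d+5}{4d+6}$ \ ($d\geq3$)\\
$W_2$, $p_*$ bounded below & $1/6$ & $1/8$ & $1/4$ & $\frac{d+5}{4d+6}$ \ ($d\geq3$)\\
$W_2$ & $1/12$ & $1/16$ & $1/8$ & $\frac{d+7}{8d+12}$ \ ($d\geq5$)\\
$W_q$ & $1/(6q)$ & $1/(8q)$ & $1/(4q)$ & $\frac{d+3+2q}{q(4d+6)}$ \ ($d>2q$)
\end{tabular}
\caption{Exponents $\alpha$ in the error $n^{-\alpha}$. Our columns hold for two-time-scale training and for averaged one-time-scale training. In the last column, rows 2, 4 and 5 use the projection $\Pi_q$ of Section \ref{sec. test}. All other Wasserstein entries use the $L^2$ projection, as in \cite{YE}.}
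\label{table}
\end{table}

One observation underlies all the sharp Wasserstein upper bounds.
At the right stopping time $T$, the model is within $T^{-1/2}$ of the \emph{target} in $L^2$, and within $T^{-1}$ of the \emph{empirical distribution} in the norm that the discriminator sees.
The first fact controls the fine scales. The second says that the coarse scales are as accurate as the data.

Section \ref{sec. setting} describes the model.
Sections \ref{sec. two} and \ref{sec. one} give the upper bounds for the two training rules, and Section \ref{sec. lower} gives the lower bounds.
The proofs are collected in Section \ref{sec. proofs}, and Section \ref{sec. discussion} lists what is left open.

\subsection{Related work}

\begin{itemize}
\item GAN generalization:

The model, its two training rules and its hypothesis space are those of \cite{YE}; see also the survey \cite{Yang}.
Minimax rates under adversarial losses, including $W_1$, are established in \cite{Liang,Singh,SAL}.
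Those works treat exact minimizers or specially designed estimators, whereas we follow a training trajectory.

\item Wasserstein density estimation:

Niles-Weed and Berthet \cite{NWB} proved the minimax rate $n^{-(s+1)/(2s+d)}$ for $s$-smooth densities bounded below, using wavelets. Rows 2 and 3 of Table \ref{table} show that training reaches this benchmark. We borrow their device of projecting in a negative Besov norm.
For smooth densities that may vanish, their lower bound has the exponent $\min\{\frac{d+7}{6d+6},\frac14\}$ in $W_2$ at the smoothness relevant here, which is compatible with $1/6$.
The hypothesis space of \cite{YE} is centered at an arbitrary initialization, and we show that it is harder.
The transport inequalities that we use are due to Peyre \cite{Peyre} and Zighem \cite{Zighem}.

\item Early stopping as regularization:

Our $L^2$ estimates for the linear dynamics apply the standard tools of spectral filters and effective dimension \cite{EHN,YRC,CDV}.
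Kazashi and Nobile \cite{KN} obtained $L^2$ bounds of the same kind for a Tikhonov density estimator.
The projected rule of Section \ref{sec. projected} is a dual gradient flow. For such methods, an error of the order of the square root of the noise level is known \cite{MRVV,JW}, and this corresponds to $n^{-1/4}$.
We go beyond it through the variance estimate of Lemma \ref{lemma. Bregman}.

\item Oscillation and averaging:

Second-order dynamics with scalar friction are analyzed as regularization methods in \cite{BDES}. In our model the friction is proportional to the kernel, so it is weakest on the slowest modes.
We compensate by averaging the iterates, a familiar remedy in GAN training \cite{Yazici}.
\end{itemize}

\section{Problem Setting}
\label{sec. setting}

Let $\Omega=[0,1]^d$, and write $\|\cdot\|$ and $\lb\cdot,\cdot\rb$ for the norm and inner product of $L^2(\Omega)$.
Let $\Delta\subset L^2(\Omega)$ be the closed convex set of probability densities, and $\Pi_\Delta$ the $L^2$ projection onto it.
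Densities are identified with measures and extended by zero outside $\Omega$.
The empirical distribution $\Pn$ is built from $n\geq2$ independent samples of a target $P_*$ with density $p_*\in\Delta$.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that may depend on $d$ and on the fixed objects $\rho_0,R,q,c,m,M,\chi$ introduced below. They never depend on $n$, $p_0$ or $p_*$.

\subsection{Function representation}

Let $\sigma$ be the ReLU and $\rho_0$ a probability measure on $\{\|\w\|_1+|b|\leq1\}$.
The discriminators form the reproducing kernel Hilbert space $\HS$ of
\[
k(\x,\x')=\E_{\rho_0}\big[\sigma(\w\cdot\x+b)\,\sigma(\w\cdot\x'+b)\big].
\]
As in \cite{YE}, we assume that $\HS$ is dense in $C(\Omega)$.
The features take values in $[0,1]$ on $\Omega$, so $\|f\|_\infty\leq\|f\|_\HS$.
For a finite signed measure $\mu$ on $\Omega$, put
\[
K\mu=\int k(\cdot,\x)\,d\mu(\x),\qquad \|\mu\|_k=\|K\mu\|_\HS=\sup_{\|f\|_\HS\leq1}\int f\,d\mu .
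\]
Given an initialization $p_0\in L^2(\Omega)$ and a radius $R>0$, the hypothesis space is
\[
\PS(p_0,R)=\{p_*\in\Delta:\ \|p_*-p_0\|_\HS\leq R\}.
\]

\begin{definition}
The distribution $\rho_0$ is \emph{regular} if $\HS$ equals the Sobolev space $H^s(\Omega)$, $s=(d+3)/2$, with equivalent norms.
\end{definition}

Liu, Mao and Xu \cite[Theorem 2.3]{LMX} prove that $H^{(d+3)/2}(\Omega)$ consists exactly of the functions $\int_{\mathbb S^d}a(\w,b)\sigma(\w\cdot\x+b)$ with $a\in L^2(\mathbb S^d)$, and that its norm is equivalent to the least $\|a\|_{L^2(\mathbb S^d)}$.
Hence the uniform distribution on a centered Euclidean sphere is regular.
So is the uniform distribution on the $\ell^1$ sphere, which is the example given in \cite{YE}. Indeed, by the homogeneity of $\sigma$, it gives the same kernel as a weight on $\mathbb S^d$ that is bounded above and below.

\subsection{Training rule}

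In two-time-scale training, the discriminator maximizes the WGAN loss penalized by $\|D\|_\HS^2$ at every instant, and the density follows
\begin{equation}\label{two}
\dot p_t=K(\Pn-p_t).
\end{equation}
In one-time-scale training, the penalty is $\frac c2\|D\|^2$ with $c\geq0$, and the two players move together:
\begin{equation}\label{one}
\dot p_t=D_t,\qquad \dot D_t=K(\Pn-p_t)-cKD_t,\qquad D_0=0 .
\end{equation}
Both equations are derived in \cite{YE}. All trajectories in this paper are driven by the empirical distribution.

\subsection{Test loss}
\label{sec. test}

We use the Wasserstein metrics $W_q$ with $1\leq q<\infty$.
Since $p_t$ need not be a probability density, it has to be projected first.
Besides $\Pi_\Delta$, we consider a projection in a weaker norm.
Fix a smooth even probability density $\chi$ supported in the unit ball of $\R^d$, let $\chi_j=2^{jd}\chi(2^j\cdot)$, and define
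\[
\|\mu\|_{-q}=\sum_{j\geq0}2^{-jq}\,\|\chi_j*\mu\|_{L^2(\R^d)} .
\]
For $p\in L^2(\Omega)$, let $\Pi_q(p)$ be an element of $\Delta$ that minimizes $\|\cdot-p\|_{-q}$ up to an additive error $1/n$.
Because $\|u\|_{-q}\leq2\|u\|$, it can be selected measurably from a countable dense subset of $\Delta$.
This step uses neither the samples nor the target.

The sharp results are expressed through the stopping time and the rates
\[
T_n=n^{\frac{d+3}{2d+3}},\qquad
\ep_n(q)=\begin{cases}
n^{-\frac{d+3+2q}{4d+6}} & \text{if } d>2q,\\
n^{-1/2}\log n & \text{if } d=2q,\\
n^{-1/2} & \text{if } d<2q,
\end{cases}
\]
where $q=0$ is also allowed. For $\delta\in(0,1)$ we write $\gamma_\delta=1+\sqrt{\log(1/\delta)/2}$.

\section{Two Time Scale Training}
\label{sec. two}

\subsection{Generalization error and early stopping}

We begin with a bound that holds for every $\rho_0$ and has explicit constants.

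\begin{theorem}[Generalization error]
\label{thm. free}
Let $p_*\in\PS(p_0,R)$ and let $p_t$ solve (\ref{two}). With probability at least $1-\delta$, for all $t>0$,
\[
\|p_t-p_*\|\leq\frac{R}{\sqrt t}+\gamma_\delta\sqrt{\frac tn}.
\]
\end{theorem}

The corresponding bound in \cite{YE} has a second term of order $t\sqrt{\log (2d)/n}$.

\begin{corollary}[Early stopping]
\label{cor. free}
Let $T=R\sqrt n/\gamma_\delta$ and $\mathcal E=2\sqrt{\gamma_\delta R}\;n^{-1/4}$. With probability at least $1-\delta$,
\[
\|p_T-p_*\|\leq\mathcal E,\qquad W_q\big(\Pi_\Delta(p_T),P_*\big)\leq\sqrt d\;\mathcal E^{1/q}\quad\text{for all } q\geq1 .
\]
If $p_*\geq m>0$, then on the same event $W_2(\Pi_\Delta(p_T),P_*)\leq\mathcal E/\sqrt m$.
\end{corollary}

The dimension does not appear in the last bound, even in the constant.

\subsection{Sharp rates}

For regular features, training for longer gives the exact rates.

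\begin{theorem}[Sharp generalization error]
\label{thm. sharp}
Let $\rho_0$ be regular, $p_0\in L^2(\Omega)$ and $p_*\in\PS(p_0,R)$. Let $\hat p=p_{T_n}$, where $p_t$ solves (\ref{two}). Then:
\begin{enumerate}
\item $\E\|\hat p-p_*\|\lesssim\ep_n(0)$.
\item For every $q\geq1$, \ $\E\,W_q^q\big(\Pi_q(\hat p),P_*\big)\lesssim\ep_n(q)$.
\item If $p_*\geq m>0$, then $\E\,W_2\big(\Pi_\Delta(\hat p),P_*\big)\lesssim\ep_n(1)$.
\end{enumerate}
\end{theorem}

Part 2 requires neither an upper nor a lower bound on $p_*$.
Part 3 concerns the same trajectory, projection and test loss as \cite{YE}, and for $d\geq3$ it replaces $n^{-1/6}$ by $n^{-(d+5)/(4d+6)}$.

\subsection{Projected training}
\label{sec. projected}

The projection $\Pi_q$ depends on $q$ and calls for a separate optimization.
It becomes unnecessary if the discriminator is shown the density that will eventually be tested:
\begin{equation}\label{proj}
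\dot v_t=K\big(\Pn-\Pi_\Delta(v_t)\big),\qquad v_0=p_0 .
\end{equation}
The modeled distribution $\Pi_\Delta(v_t)$ is then a probability density at all times.
This nonlinear rule differs from the tangent-cone flow considered in \cite{YE}, because $v_t$ itself is unconstrained.

\begin{theorem}[Projected training]
\label{thm. projected}
Suppose that $p_*=\Pi_\Delta(p_0+f_*)$ with $\|f_*\|_\HS\leq R$, and let $v_t$ solve (\ref{proj}).
\begin{enumerate}
\item Theorem \ref{thm. free} and Corollary \ref{cor. free} hold with $\Pi_\Delta(v_t)$ in place of $p_t$.
\item Let $\rho_0$ be regular and $p_*\leq M$. The single estimator $\hat p=\Pi_\Delta(v_{T_n})$ satisfies
\[
\E\|\hat p-p_*\|\lesssim\ep_n(0),\qquad \E\,W_q^q(\hat p,P_*)\lesssim\ep_n(q)\quad\text{for every } q\geq1 .
\]
If also $p_*\geq m>0$, then $\E\,W_2(\hat p,P_*)\lesssim\ep_n(1)$.
\end{enumerate}
\end{theorem}

Every $p_*\in\PS(p_0,R)$ satisfies the hypothesis with $f_*=p_*-p_0$, and for a bounded initialization one can take $M=\|p_0\|_\infty+R$.
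The hypothesis is in fact weaker than that of \cite{YE}. With $p_0=0$, it admits every density that is the positive part of a function in $\HS$, although such a density may have kinks and lie outside $\HS$.

\section{One Time Scale Training}
\label{sec. one}

Under (\ref{one}), an eigenmode of $K$ with a small eigenvalue $\lambda$ starts to move at time $\lambda^{-1/2}$, but its oscillation dies out only at time $(c\lambda)^{-1}$.
In between, it has absorbed the sampling error without having lost its initial error.
To remove the oscillation, we consider the average
\begin{equation}\label{average}
\bar p_t=\int_0^t\varphi(t')\,p_{t'}\,dt',\qquad \varphi(t')=\frac{6t'(t-t')}{t^3}.
\end{equation}

\begin{theorem}[Generalization error]
\label{thm. one}
Let $p_*\in\PS(p_0,R)$ and let $p_t$ solve (\ref{one}).
\begin{enumerate}
\item If $0<c\leq\sqrt2$, then with probability at least $1-\delta$, for all $t>0$,
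\[
\|p_t-p_*\|\leq\frac{R}{\sqrt{ct}}+\gamma_\delta\frac{t}{\sqrt n}.
\]
\item For any $c\geq0$, let $A_c=24(1+c+2c^2)$. With probability at least $1-\delta$, for all $t>0$,
\[
\|\bar p_t-p_*\|\leq\frac{\sqrt{A_c}\,R}{t}+\gamma_\delta\frac{t}{\sqrt n}.
\]
\item For any $c\geq0$ and regular $\rho_0$, all conclusions of Theorem \ref{thm. sharp} hold for $\hat p=\bar p_{\sqrt{T_n}}$.
\end{enumerate}
\end{theorem}

Thus the $L^2$ error of the last iterate improves from $n^{-1/8}$ to $n^{-1/6}$, at time $t\asymp n^{1/3}$.
The average reaches $n^{-1/4}$ at time $t\asymp n^{1/4}$.
These bounds pass to $W_q$ exactly as in Corollary \ref{cor. free}.
Parts 2 and 3 include the case $c=0$, in which the discriminator is not regularized at all.

\section{Lower Bounds}
\label{sec. lower}

An estimator is any measurable map from the samples to a probability measure on $\Omega$, or to $L^2(\Omega)$ when the loss is $L^2$. It may depend on $p_0$, $R$ and $\rho_0$.
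Put
\[
\underline\ep_n(q)=\max\big\{n^{-\frac{d+3+2q}{4d+6}},\,n^{-1/2}\big\},
\]
which equals $\ep_n(q)$ unless $d=2q$.

\begin{theorem}[Optimality]
\label{thm. lower}
Let $\rho_0$ be regular, $R>0$ and $q\geq1$.
\begin{enumerate}
\item For each $n$ there is an initialization $p_0\in\Delta$ with $p_0\leq2$ such that
\[
\inf_{\hat P}\sup_{p_*\in\PS(p_0,R)}\E\,W_q(\hat P,P_*)\gtrsim\underline\ep_n(q)^{1/q}.
\]
\item If $d>2q$, there is a single $p_0\in\Delta$ with $p_0\leq2$ for which the same risk is $\gtrsim(\ep_n(q)/\log^2n)^{1/q}$ for all large $n$.
\item Let $p_0\equiv1$. Over the targets in $\PS(p_0,R)$ with $p_*\geq1/2$, the minimax risk is $\gtrsim\underline\ep_n(1)$ in $W_1$, hence in $W_2$, and $\gtrsim\ep_n(0)$ in $L^2$.
\end{enumerate}
\end{theorem}

Part 3 is the classical bound for Sobolev classes \cite{Tsybakov,Liang,NWB}, and we include it because the same construction gives it.

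It follows that the sharp rates in Theorems \ref{thm. sharp}, \ref{thm. projected} and \ref{thm. one} are optimal, apart from the logarithm in $\ep_n$ in the critical dimension.
Letting $d$ grow shows that the exponents $1/4$ and $1/(4q)$ of Corollary \ref{cor. free} are the largest ones valid in all dimensions, even if the constants may depend on $d$.

Finally, Theorem 2 of \cite{YE} with $t=n^{1/3}$ and $\delta=1/n$ would give an estimator whose $W_2$ risk on $\PS(p_0,R)$ is $O(n^{-1/6}\sqrt{\log n})$.
Since $(d+7)/(8d+12)<1/6$ for $d\geq16$, part 2 rules this out, even for a fixed initialization.

\section{Proofs}
\label{sec. proofs}

Throughout this section,
\[
\xi=\Pn-P_*,\qquad s=\frac{d+3}{2},\qquad h=n^{-\frac1{2s+d}} .
\]
Thus $T_n=h^{-2s}$, $n^{-1/2}=h^{s+d/2}$ and $n^{-(d+3+2q)/(4d+6)}=h^{s+q}$.

\subsection{The kernel and the sampling error}

By Mercer's theorem and the density of $\HS$, the operator $K$ has an orthonormal eigenbasis $(e_i)$ of $L^2(\Omega)$ with nonincreasing eigenvalues $\lambda_i\in(0,1]$, and $(\sqrt{\lambda_i}e_i)$ is an orthonormal basis of $\HS$.
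Write $\mu_i=\int e_i\,d\mu$ for a measure or a density $\mu$. Then
\[
(K\mu)_i=\lambda_i\mu_i,\qquad \|f\|_\HS^2=\sum_i f_i^2/\lambda_i,\qquad \|\mu\|_k^2=\sum_i\lambda_i\mu_i^2 .
\]

\begin{lemma}
\label{lemma. sampling}
With probability at least $1-\delta$, we have $\|\xi\|_k\leq\gamma_\delta/\sqrt n$.
\end{lemma}
\begin{proof}
By independence, $\E\|\xi\|_k^2\leq\sup_\x k(\x,\x)/n\leq1/n$.
The features lie in $[0,1]$, so $\|\delta_\x-\delta_{\x'}\|_k\leq1$, and replacing one sample changes $\|\xi\|_k$ by at most $1/n$.
McDiarmid's inequality gives $\mathbb P(\|\xi\|_k>n^{-1/2}+y)\leq e^{-2ny^2}$ for $y>0$.
\end{proof}

\begin{lemma}[Effective dimension]
\label{lemma. dimension}
Let $\rho_0$ be regular. For all $f\in\HS$ and $\x\in\Omega$,
\begin{align}
\|f\|_\infty^2&\lesssim h^{-d}\big(\|f\|^2+h^{2s}\|f\|_\HS^2\big),\label{sup}\\
\sum_i\min(1,T_n\lambda_i)\,e_i(\x)^2&\lesssim h^{-d}.\label{dimension}
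\end{align}
\end{lemma}
\begin{proof}
Let $F$ be the Stein extension of $f$ to $\R^d$; the extension operator is bounded on both $L^2$ and $H^s$.
By Fourier inversion and Cauchy--Schwarz,
\[
\|F\|_\infty^2\lesssim\int\frac{d\omega}{1+|h\omega|^{2s}}\int\big(1+|h\omega|^{2s}\big)|\hat F(\omega)|^2\,d\omega .
\]
The first integral is a constant times $h^{-d}$ because $2s>d$. This proves (\ref{sup}).

Let $\beta_i=T_n\lambda_i/(1+T_n\lambda_i)$. The bracket in (\ref{sup}) equals $\sum_i f_i^2/\beta_i$.
Taking $f=\sum_{i\leq N}\beta_ie_i(\x)e_i$ and evaluating at $\x$ gives $\sum_{i\leq N}\beta_ie_i(\x)^2\lesssim h^{-d}$.
Let $N\to\infty$ and use $\min(1,T_n\lambda_i)\leq2\beta_i$.
\end{proof}

\subsection{From norms to Wasserstein metrics}

\begin{lemma}
\label{lemma. transport}
Let $p,p'\in\Delta$ and $q\geq1$. Then
\begin{align}
W_q^q(p,p')&\leq d^{q/2}\|p-p'\|,\label{crude}\\
W_q^q(p,p')&\lesssim\|p-p'\|_{-q}.\label{multi}
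\end{align}
If $p'\geq m>0$, then
\begin{equation}\label{positive}
W_2(p,p')\leq m^{-1/2}\|p-p'\|\qquad\text{and}\qquad W_2(p,p')\lesssim\|p-p'\|_{-1}.
\end{equation}
\end{lemma}

Inequality (\ref{multi}) is a form of \cite[Theorem 1.3]{Zighem}. We prove the version that we need for the reader's convenience.

\begin{proof}
Put $u=p-p'$. For (\ref{crude}), leave the mass $\min(p,p')$ in place. The rest has mass $\frac12\|u\|_{L^1}\leq\|u\|$ and moves by at most $\sqrt d$.

For (\ref{multi}), fix $J\geq1$ and set $\alpha_{J+1}=p$, $\alpha'_{J+1}=p'$. For $j=J,\dots,0$ define
\[
\zeta_j=\min(\chi_j*\alpha_{j+1},\,\chi_j*\alpha'_{j+1}),\qquad
\alpha_j=\chi_j*\alpha_{j+1}-\zeta_j,\qquad \alpha'_j=\chi_j*\alpha'_{j+1}-\zeta_j .
\]
For $j\leq J$, the functions $\alpha_j$ and $\alpha_j'$ are the positive and negative parts of $\chi_j*\dots*\chi_J*u$. Hence
\[
\int\alpha_j=\int\alpha_j'\leq\tfrac12\|\chi_j*u\|_{L^1(\R^d)}\leq3^{d/2}\|\chi_j*u\|_{L^2(\R^d)} .
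\]
Let a particle start with law $p$ and take independent steps with laws $\chi_J,\dots,\chi_0$.
After the step with law $\chi_j$, stop it with probability $\zeta_j/(\chi_j*\alpha_{j+1})$, evaluated at its position. Do the same for $p'$ with $\alpha'_{j+1}$.
In both systems, the particles stopped at stage $j$ have final positions with density $\zeta_j$, and they have traveled at most $2^{1-j}$.
Gluing along the final position couples their starting points at distance at most $2^{2-j}$.
Couple the starting points of the particles that never stop arbitrarily. Since $\int\zeta_j\leq\int\alpha_{j+1}$,
\[
W_q^q(p,p')\leq2^{(2-J)q}+\sum_{j=0}^{J-1}2^{(2-j)q}\int\alpha_{j+1}+d^{q/2}\int\alpha_0 .
\]
Letting $J\to\infty$ proves (\ref{multi}).

If $p'\geq m$, Peyre's inequality \cite[Corollary 3]{Peyre} states that
\[
W_2(p,p')\leq\frac2{\sqrt m}\sup\big\{\lb u,\phi\rb:\ \phi\in H^1(\Omega),\ \|\nabla\phi\|\leq1\big\}.
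\]
We may assume $\int_\Omega\phi=0$. Then $\|\phi\|\leq1/\pi$ by the Poincar\'e inequality on the cube, which gives the first bound in (\ref{positive}).
Extending $\phi$ to $H^1(\R^d)$ also shows that the supremum is $\lesssim\|u\|_{H^{-1}(\R^d)}$.
Now $\hat\chi(\omega)=\int\cos(\omega\cdot\x)\chi(\x)\,d\x\geq1/2$ for $|\omega|\leq1$. Considering the least $j\geq0$ with $2^j\geq|\omega|$, we find
\[
(1+|\omega|^2)^{-1}\lesssim\sum_{j\geq0}4^{-j}|\hat\chi(2^{-j}\omega)|^2 .
\]
By Plancherel's theorem, $\|u\|^2_{H^{-1}(\R^d)}\lesssim\sum_j4^{-j}\|\chi_j*u\|^2_{L^2(\R^d)}\leq\|u\|_{-1}^2$.
\end{proof}

The next lemma is the observation described in the introduction. It applies to any training rule.

\begin{lemma}[Fine and coarse scales]
\label{lemma. scales}
Let $\rho_0$ be regular. Let $\hat p\in L^2(\Omega)$ and $X\geq0$ be random, with
\begin{equation}\label{certificate}
\|\hat p-p_*\|\leq h^sX,\qquad \|\hat p-\Pn\|_k\leq h^{2s}X,\qquad \E X\lesssim1 .
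\end{equation}
Then $\E\|\hat p-p_*\|_{-q}\lesssim\ep_n(q)$ for every $q\geq1$.
\end{lemma}
\begin{proof}
Put $u=\hat p-p_*$. For $2^j>1/h$, we use $\|\chi_j*u\|_{L^2(\R^d)}\leq\|u\|\leq h^sX$.

For $2^j\leq1/h$, write $u=(\hat p-\Pn)+\xi$.
Since $\hat\chi$ decays rapidly, $\|\chi_j*g\|_{H^s(\R^d)}\lesssim2^{js}\|g\|_{L^2(\R^d)}$. By duality and regularity, every signed measure $\mu$ on $\Omega$ therefore satisfies
\[
\|\chi_j*\mu\|_{L^2(\R^d)}=\sup_{\|g\|_{L^2(\R^d)}\leq1}\int\chi_j*g\,d\mu\lesssim2^{js}\|\mu\|_k .
\]
By independence, $\E\|\chi_j*\xi\|^2_{L^2(\R^d)}\leq\|\chi_j\|^2_{L^2(\R^d)}/n\lesssim2^{jd}/n$. Moreover,
\[
2^{js}h^{2s}=h^s(2^jh)^s\leq h^s(2^jh)^{d/2}=2^{jd/2}n^{-1/2}.
\]
Hence $\E\|\chi_j*u\|_{L^2(\R^d)}\lesssim2^{jd/2}n^{-1/2}$ in this range. Summing over both ranges,
\[
\E\|u\|_{-q}\lesssim h^{s+q}+n^{-1/2}\sum_{2^j\leq1/h}2^{j(d/2-q)} .
\]
The last sum is $\lesssim h^{q-d/2}$, $\log n$ or $1$, according to whether $d>2q$, $d=2q$ or $d<2q$. In the last two cases $h^{s+q}\leq n^{-1/2}$.
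\end{proof}

\subsection{Two time scale training}

We say that $\hat p\in L^2(\Omega)$ has \emph{filter} $r:(0,1]\to\R$ if $(\hat p-\Pn)_i=r(\lambda_i)(p_0-\Pn)_i$ for all $i$.
With $f=p_*-p_0$ and $r_i=r(\lambda_i)$, this means that
\begin{equation}\label{coefficients}
(\hat p-\Pn)_i=-r_i(f_i+\xi_i),\qquad(\hat p-p_*)_i=-r_if_i+(1-r_i)\xi_i .
\end{equation}
In particular, if $p_*\in\PS(p_0,R)$,
\begin{equation}\label{basic}
\|\hat p-p_*\|\leq R\sup_\lambda\sqrt\lambda\,|r(\lambda)|+\|\xi\|_k\sup_\lambda\frac{|1-r(\lambda)|}{\sqrt\lambda}.
\end{equation}
For $\tau>0$ and $A\geq1$, the filter is called \emph{$(\tau,A)$-admissible} if for all $\lambda\in(0,1]$,
\begin{equation}\label{admissible}
|r(\lambda)|\leq\min\Big(1,\frac A{\tau\lambda}\Big),\qquad|1-r(\lambda)|\leq\min\big(\tau\lambda,\sqrt{\tau\lambda}\big).
\end{equation}

\begin{lemma}[Admissible filters]
\label{lemma. filter}
Let $p_*\in\PS(p_0,R)$, and let $\hat p$ have a $(\tau,A)$-admissible filter. Then
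\begin{equation}\label{free}
\|\hat p-p_*\|\leq R\sqrt{A/\tau}+\sqrt\tau\,\|\xi\|_k .
\end{equation}
If $\rho_0$ is regular and $\tau=T_n$, then $\hat p$ satisfies the three conclusions of Theorem \ref{thm. sharp}, with constants that also depend on $A$.
\end{lemma}
\begin{proof}
Since $\lambda r^2\leq\lambda|r|\leq A/\tau$, the bound (\ref{free}) follows from (\ref{basic}).

Now let $\rho_0$ be regular and $\tau=T_n=h^{-2s}$. Put $\eta^2=\sum_i\min(1,\tau\lambda_i)\xi_i^2$.
We have $\E\xi_i^2\leq n^{-1}\int e_i^2\,dP_*$, so (\ref{dimension}) gives $\tau\E\eta^2\lesssim h^{-2s-d}/n=1$.
From (\ref{admissible}),
\[
(1-r)^2\leq4\min(1,\tau\lambda),\qquad\frac{(1-r)^2}\lambda\leq\tau\min(1,\tau\lambda),\qquad\lambda r^2\leq\frac A\tau\min(1,\tau\lambda).
\]
Inserting these in (\ref{coefficients}), we obtain for $u=\hat p-p_*$
\[
\|u\|\leq R\sqrt{A/\tau}+2\eta,\qquad\|u\|_\HS\leq R+\sqrt\tau\,\eta,\qquad\|\hat p-\Pn\|_k\leq AR/\tau+\sqrt{A/\tau}\,\eta .
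\]
Thus $X=2A(R+\sqrt\tau\eta)$ satisfies (\ref{certificate}), as well as $\|u\|_\HS\leq X$ and $\E X^2\lesssim1$.
Conclusion 1 follows at once.

Since $p_*\in\Delta$, the definition of $\Pi_q$ gives $\|\Pi_q(\hat p)-p_*\|_{-q}\leq2\|u\|_{-q}+1/n$.
Conclusion 2 now follows from (\ref{multi}) and Lemma \ref{lemma. scales}.

For conclusion 3, let $\bar u=\int u=\int\chi_0*u$, so that $|\bar u|\lesssim\|u\|_{-1}$.
Suppose first that $\|u\|_\infty\leq m/2$.
The projection of $\hat p$ onto the hyperplane $\{\int p=1\}$ is $\hat p-\bar u\mathbf 1_\Omega$. It is nonnegative, so it equals $\Pi_\Delta(\hat p)$. By (\ref{positive}),
\[
W_2\big(\Pi_\Delta(\hat p),P_*\big)\lesssim\|u\|_{-1}+2|\bar u|\lesssim\|u\|_{-1}.
\]
Suppose instead that $\|u\|_\infty>m/2$.
By (\ref{sup}), $\|u\|_\infty\lesssim h^{s-d/2}X=h^{3/2}X$, so $h^{3/2}X\gtrsim1$.
As $\Pi_\Delta$ is nonexpansive, (\ref{positive}) gives
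\[
W_2\big(\Pi_\Delta(\hat p),P_*\big)\lesssim\|u\|\leq h^sX\lesssim h^{s+3/2}X^2 .
\]
Adding the two bounds and taking expectations, we get $\E W_2\lesssim\ep_n(1)+h^{s+3/2}\lesssim\ep_n(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm. free}, Corollary \ref{cor. free} and Theorem \ref{thm. sharp}]
Under (\ref{two}), the coefficient $y=(p_t-\Pn)_i$ solves $\dot y=-\lambda_iy$.
So $p_t$ has the filter $e^{-t\lambda}$, which is $(t,1)$-admissible.
Both theorems follow from Lemmas \ref{lemma. filter} and \ref{lemma. sampling}.
For the corollary, substitute $t=T$, and apply (\ref{crude}) and (\ref{positive}) together with $\|\Pi_\Delta(p_T)-p_*\|\leq\|p_T-p_*\|$.
\end{proof}

\subsection{Projected training}

Define on $L^2(\Omega)$ the convex function
\[
\Phi(v)=\max_{p\in\Delta}\Big(\lb p,v\rb-\tfrac12\|p\|^2\Big)=\tfrac12\|v\|^2-\tfrac12\|v-\Pi_\Delta(v)\|^2 .
\]
It is differentiable, with $\nabla\Phi=\Pi_\Delta$.
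Recall that $\Pi_\Delta(v)=(v-\nu(v))_+$, where $\nu(v)$ is the unique constant for which this function has integral one.
It follows that $\Phi(v)=\nu(v)+\frac12\|\Pi_\Delta(v)\|^2$.
The map $\nu$ is monotone and commutes with the addition of constants, so $|\nu(v)-\nu(v')|\leq\|v-v'\|_\infty$.

The function $\Phi$ is not strongly convex, because it ignores changes of $v$ in the region where the projection vanishes.
Its Bregman divergence nevertheless controls the variance under $P_*$, which is the quantity that governs the sampling error.

\begin{lemma}[Variance and Bregman divergence]
\label{lemma. Bregman}
Let $p_*=\Pi_\Delta(v_*)$, $g\in\HS$, $p=\Pi_\Delta(v_*+g)$ and
\[
B=\Phi(v_*+g)-\Phi(v_*)-\lb p_*,g\rb .
\]
Then $\|p-p_*\|^2\leq2B$. If $p_*\leq M$, then $\Var_{P_*}(g)\leq4(M+\|g\|_\HS)B$.
\end{lemma}
\begin{proof}
Let $z=v_*+g-\nu(v_*+g)$ and $z_*=v_*-\nu(v_*)$. Then $z=p-z_-$, where $z_-=\max(-z,0)$, and $p_*z_*=p_*^2$.
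Since $\int p_*=1$, the constants $\nu$ cancel in $B$, and
\begin{equation}\label{Bregman}
B=\tfrac12\|p\|^2-\tfrac12\|p_*\|^2-\lb p_*,z-z_*\rb=\tfrac12\|p-p_*\|^2+\lb p_*,z_-\rb .
\end{equation}
This gives the first claim.
On the set $\{p_*>0\}$ we have $z_*=p_*$, and therefore
\[
z-z_*=(p-p_*)-z_-,\qquad z_-\leq|z-z_*|\leq2\|g\|_\infty\leq2\|g\|_\HS .
\]
As $g$ and $z-z_*$ differ by a constant,
\[
\Var_{P_*}(g)\leq\int p_*(z-z_*)^2\leq2M\|p-p_*\|^2+4\|g\|_\HS\lb p_*,z_-\rb .
\]
Comparing with (\ref{Bregman}) proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm. projected}]
\emph{Step 1: energy inequality.}
Write $v_t=p_0+f_t$. Then $f_0=0$, and (\ref{proj}) is the gradient flow in $\HS$ of the convex function
\[
J(f)=\Phi(p_0+f)-\int f\,d\Pn,\qquad\nabla J(f)=K\big(\Pi_\Delta(p_0+f)-\Pn\big).
\]
The gradient is Lipschitz, so there is a unique global $C^1$ solution. By convexity,
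\[
\frac d{dt}\Big[t\big(J(f_t)-J(f_*)\big)+\tfrac12\|f_t-f_*\|_\HS^2\Big]
=J(f_t)-J(f_*)-\lb\nabla J(f_t),f_t-f_*\rb_\HS-t\|\dot f_t\|_\HS^2\leq-t\|\dot f_t\|_\HS^2 .
\]
Since $\nabla J$ is monotone, $\|f_{t+\epsilon}-f_t\|_\HS$ is nonincreasing in $t$ for each $\epsilon>0$, and hence so is $\|\dot f_t\|_\HS$. Integration gives
\[
2t\big(J(f_t)-J(f_*)\big)+\|f_t-f_*\|_\HS^2+t^2\|\dot f_t\|_\HS^2\leq R^2 .
\]
Fix $t$, and use the notation of Lemma \ref{lemma. Bregman} with $v_*=p_0+f_*$ and $g=f_t-f_*$, so that $p=\Pi_\Delta(v_t)$.
Then $J(f_t)-J(f_*)=B-\int g\,d\xi$, and the last display becomes
\begin{equation}\label{energy}
X^2:=2tB+\|g\|_\HS^2+t^2\|p-\Pn\|_k^2\leq R^2+2t\int g\,d\xi,\qquad X\geq0 .
\end{equation}

\emph{Step 2: proof of part 1.}
We have $2t\int g\,d\xi\leq\|g\|_\HS^2+t^2\|\xi\|_k^2$. Hence
\[
t\|p-p_*\|^2\leq2tB\leq R^2+t^2\|\xi\|_k^2 ,
\]
and Lemma \ref{lemma. sampling} gives the bound of Theorem \ref{thm. free}. The corollary follows as before.

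\emph{Step 3: the sampling error, localized by the variance.}
Let $t=T_n$, and note that $M\geq1$.
Let $\Sigma$ be the covariance operator on $\HS$, defined by $\lb f,\Sigma f\rb_\HS=\Var_{P_*}(f)$, and put
\[
\eta^2=\big\lb K\xi,(\Sigma+t^{-1})^{-1}K\xi\big\rb_\HS .
\]
The random element $K\xi$ is centered with covariance $\Sigma/n$, so $\E\eta^2=n^{-1}\operatorname{tr}[\Sigma(\Sigma+t^{-1})^{-1}]$.
We have $\Var_{P_*}(f)\leq M\|f\|^2$, and the quadratic form $\|f\|^2$ on $\HS$ has eigenvalues $\lambda_i$.
By the min-max principle, the $i$-th eigenvalue of $\Sigma$ is at most $M\lambda_i$.
Integrating (\ref{dimension}) over $\Omega$, we obtain
\begin{equation}\label{eta}
t\,\E\eta^2\leq\frac{Mt}n\sum_i\min(1,t\lambda_i)\lesssim\frac{h^{-2s-d}}n=1 .
\end{equation}

\emph{Step 4: proof of part 2.}
By Lemma \ref{lemma. Bregman} and the definition of $X$,
\[
t\Var_{P_*}(g)+\|g\|_\HS^2\leq(2M+1+2X)X^2 .
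\]
By Cauchy--Schwarz, $\int g\,d\xi\leq\eta\,(\Var_{P_*}(g)+\|g\|_\HS^2/t)^{1/2}$. So (\ref{energy}) implies
\[
X^2\leq R^2+2\sqrt t\,\eta\,X\sqrt{2M+1+2X}.
\]
If $X\geq\max(2R,2M+1)$, this gives $\frac34X^2\leq2\sqrt{3t}\,\eta X^{3/2}$, that is, $X\leq\frac{64}3t\eta^2$. In all cases,
\[
X\leq2R+2M+1+22\,t\eta^2 ,
\]
and $\E X\lesssim1$ by (\ref{eta}).
The definition of $X$ also gives $\|p-p_*\|\leq X/\sqrt t=h^sX$ and $\|p-\Pn\|_k\leq X/t=h^{2s}X$.
Thus $\hat p=p$ satisfies (\ref{certificate}).
Since $\hat p\in\Delta$, the Wasserstein bounds follow from Lemma \ref{lemma. scales}, (\ref{multi}) and (\ref{positive}).
\end{proof}

\subsection{One time scale training}

\begin{proof}[Proof of Theorem \ref{thm. one}]
Under (\ref{one}), the density $p_t$ has the filter $r_t(\lambda)$ defined by
\begin{equation}\label{ODE}
\ddot r+c\lambda\dot r+\lambda r=0,\qquad r_0=1,\quad\dot r_0=0 .
\end{equation}
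The energy $\dot r^2+\lambda r^2$ is nonincreasing, so $|r_t|\leq1$ and $|\dot r_t|\leq\sqrt\lambda$.
Also $\dot r_t=-\lambda\int_0^te^{-c\lambda(t-t')}r_{t'}\,dt'$, so $|\dot r_t|\leq\lambda t$. Therefore
\begin{equation}\label{drift}
|1-r_t|\leq\min\big(t^2\lambda,\,t\sqrt\lambda\big).
\end{equation}

For part 1, we bound the training error as in \cite{YE}. With $\omega^2=\lambda-c^2\lambda^2/4\geq\lambda/2$,
\[
r_t=e^{-c\lambda t/2}\Big(\cos\omega t+\frac{c\lambda}{2\omega}\sin\omega t\Big),\qquad
\lambda r_t^2\leq\frac{\lambda^2}{\omega^2}e^{-c\lambda t}\leq2\lambda e^{-c\lambda t}\leq\frac1{ct}.
\]
Insert this and (\ref{drift}) in (\ref{basic}), and apply Lemma \ref{lemma. sampling}.

For parts 2 and 3, note that $\bar p_t$ has the filter $\bar r=\int_0^t\varphi\,r$.
By Lemmas \ref{lemma. filter} and \ref{lemma. sampling}, it suffices to show that $\bar r$ is $(t^2,A_c)$-admissible.
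Since $\varphi$ is a probability density on $[0,t]$, we have $|\bar r|\leq1$, and (\ref{drift}) holds for $\bar r$.
It remains to prove that $\lambda|\bar r|\leq A_c/t^2$.

Let $F(t')=r_{t'}+c\lambda\int_0^{t'}r$, so that $\ddot F=-\lambda r$.
Integrating (\ref{ODE}) gives $\lambda\int_0^{t'}r=-\dot r_{t'}+c\lambda(1-r_{t'})$, and therefore $|F|\leq1+c+2c^2$.
The weight $\varphi$ vanishes at both endpoints, so two integrations by parts yield
\[
\lambda\bar r=-\int_0^t\varphi\ddot F=\big[\dot\varphi F\big]_0^t-\int_0^t\ddot\varphi F .
\]
Finally, $|\dot\varphi(0)|=|\dot\varphi(t)|=6/t^2$ and $|\ddot\varphi|=12/t^3$, so $\lambda|\bar r|\leq24(1+c+2c^2)/t^2$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{thm. lower}]
We use Assouad's method \cite{Tsybakov}. For $W_q$, the initialization consists of many separated clusters, so that any error in the mass of a cluster must be carried across a gap.

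\emph{Step 1: the hypotheses.}
Let $1/\ell$ be an even integer. Divide $\Omega$ into cubes of side $\ell$, and group them into $N=\ell^{-d}/2$ pairs.
The \emph{core} of a cube is the concentric cube of half its volume. Its distance from the complement of the cube is $(1-2^{-1/d})\ell/2$.
Let $p_0$ be either the constant $1$, or the \emph{perforated} density that equals $2$ on the cores and $0$ elsewhere.

Fix a smooth nonzero function $0\leq\psi\leq1$ supported in the core of $\Omega$.
Let $g_j$ be the difference of the copies of $\psi$ placed in the two cubes of the $j$-th pair, rescaled in space only. For $\theta\in\{\pm1\}^N$ put
\[
p_\theta=p_0+aG_\theta,\qquad G_\theta=\sum_j\theta_jg_j,\qquad a=\kappa\min\big\{\ell^s,(n\ell^d)^{-1/2}\big\},
\]
where $0<\kappa\leq1/4$. Then $p_\theta\in\Delta$, and $p_\theta\geq1/2$ wherever $p_0>0$.
The $g_j$ have disjoint supports and $2s$ is an integer, so $\|G_\theta\|\leq1$ and $\|G_\theta\|_{H^{2s}(\R^d)}\lesssim\ell^{-2s}$.
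By interpolation and regularity, $\|G_\theta\|_\HS\lesssim\ell^{-s}$.
We fix $\kappa$ so small that $p_\theta\in\PS(p_0,R)$ for all $\ell$, $n$ and $\theta$.

\emph{Step 2: testing.}
If $\theta$ and $\theta'$ differ only in coordinate $j$, then
\[
\mathrm{KL}(p_\theta\|p_{\theta'})\leq\int_{p_0>0}\frac{(2ag_j)^2}{p_{\theta'}}\leq8a^2\ell^d\leq\frac1{2n}.
\]
By Pinsker's inequality, the laws of the $n$ samples are within $1/2$ in total variation.
Let $\varrho(\theta,\theta')\in[0,1]$ be the fraction of coordinates in which $\theta$ and $\theta'$ differ.
Under a uniform prior, any estimator $\hat\theta$ errs in each coordinate with probability at least $1/4$, so $\max_\theta\E_\theta\varrho(\hat\theta,\theta)\geq1/4$.

Suppose that a metric $\mathsf d$ satisfies $\mathsf d(p_\theta,p_{\theta'})\geq\beta\varrho(\theta,\theta')$ for all $\theta,\theta'$.
Given an estimator $\hat P$, let $p_{\hat\theta}$ be a hypothesis nearest to it. Then $\mathsf d(\hat P,p_\theta)\geq\mathsf d(p_{\hat\theta},p_\theta)/2$, and hence
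\begin{equation}\label{Assouad}
\max_\theta\E_\theta\,\mathsf d(\hat P,p_\theta)\geq\beta/8 .
\end{equation}

\emph{Step 3: separation.}
Write $\varrho=\varrho(\theta,\theta')$, and first let $p_0$ be perforated.
In each pair where $\theta$ and $\theta'$ differ, one core has more mass under $p_\theta$ than under $p_{\theta'}$, by the amount $2a\ell^d\int\psi$.
Any coupling must carry this excess out of the surrounding cube. Therefore
\begin{equation}\label{separation}
W_q^q(p_\theta,p_{\theta'})\gtrsim\ell^q\,a\,N\ell^d\varrho .
\end{equation}
Since $N\ell^d=1/2$ and $\varrho^{1/q}\geq\varrho$, we can take $\beta\asymp\ell a^{1/q}$ for $W_q$.

Now let $p_0\equiv1$. The function $\phi=G_\theta-G_{\theta'}$ has $\|\phi\|^2\asymp\varrho$ and Lipschitz constant $\lesssim1/\ell$. Hence
\[
W_1(p_\theta,p_{\theta'})\gtrsim\ell\lb\phi,p_\theta-p_{\theta'}\rb\asymp\ell a\varrho,\qquad\|p_\theta-p_{\theta'}\|\asymp a\sqrt\varrho\geq a\varrho .
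\]
So we can take $\beta\asymp\ell a$ for $W_1$ and $\beta\asymp a$ for $L^2$.

\emph{Step 4: choice of scale.}
The choice $\ell\asymp h$ gives $a\asymp h^s$, and the choice $\ell=1/2$ gives $a\asymp n^{-1/2}$.
Taking the better of the two in (\ref{Assouad}) proves parts 1 and 3.

For part 2, choose $i_0$ large and disjoint intervals $I_i\subset[0,1]$, $i\geq i_0$, of length $\asymp i^{-2}$, such that $I_i$ is a union of an even number of dyadic intervals of length $2^{-i}$.
Let $p_0$ be perforated at mesh $2^{-i}$ on the slab $I_i\times[0,1]^{d-1}$ for every $i$, and equal to $1$ outside the slabs.
For large $n$, take $i$ with $\ell=2^{-i}\asymp h$, and repeat the construction using only the cubes of the $i$-th slab.
The only change is that $N\ell^d\asymp i^{-2}\asymp(\log n)^{-2}$ in (\ref{separation}).
\end{proof}

\section{Discussion}
\label{sec. discussion}

The results give the following picture of adversarial density estimation.
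\begin{itemize}
\item Early stopping is statistically optimal. For regular features, no estimator has a better worst-case exponent on the hypothesis spaces $\PS(p_0,R)$ than the stopped and projected trajectory.

\item The rates in \cite{YE} suggested an advantage for regularizing the parameters of the discriminator rather than its values. After averaging there is no difference in rate, and the stopping time supplies all the regularization that is needed.

\item Empty regions affect $W_2$ but not $W_1$. They halve the best dimension-independent exponent in $W_2$, from $1/4$ to $1/8$.
\end{itemize}

Several questions are not settled here.
Our upper and lower bounds differ by a logarithm in the critical dimension, and we have not tracked how the constants in the sharp rates depend on $d$.
For $q>1$, the lower bound uses unfavorable initializations, so vanishing targets near a fixed smooth $p_0$ may admit faster rates.
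We do not claim that the bound for the last iterate of (\ref{one}) is sharp.
Finally, the model has no generator, and our arguments rely on a convexity that a generator would destroy.

\end{document}
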